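# The Price of Ranking by the Local False Discovery Rate in False Discovery Exceedance Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-group model, ranking by the local false discovery rate (*lfdr*) is optimal for false discovery rate control under any dependence among the test statistics. For the false discovery exceedance (FDX), Basu, Fu, Saretto and Sun proved optimality of this ranking for independent statistics and for equicorrelated Gaussian statistics. We show how far their result extends. We consider $m$ independent hypothesis states and Gaussian statistics with a common effect size and a known correlation matrix. The regret is the expected number of true discoveries lost by the best *lfdr*-ranked rule.

For a tolerance $\gamma\le 1/2$, $m>\lceil 1/\gamma\rceil$ and a binding FDX constraint, the regret is zero if and only if the matrix is equicorrelated. For fixed parameters with $\gamma$ below the null proportion, and any block size $2\le b\le c(m/\log m)^{2/3}$, we construct block-diagonal matrices with regret at least of order $b\log m$. Under a nondegeneracy condition, which these examples satisfy, we prove an upper bound of order $b(\log m)^{3/2}$. A regret of order at least $m^{2/3}(\log m)^{1/3}$ can occur even when all but one of the statistics are independent.

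## 1 Introduction

### 1.1 Ranking under Dependence

An FDX procedure at level $(\gamma,\alpha)$ allows the false discovery proportion (FDP) to exceed $\gamma$ with probability at most $\alpha$. Basu et al. (2021) construct one by sorting the hypotheses by *lfdr* and choosing a cutoff. Their Propositions 2 and 3 show that the sorting costs no power when the statistics are independent, or Gaussian and equicorrelated. Their supplement reports a simulation with ten statistics in two correlated blocks, in which another selection sometimes has a smaller posterior tail probability.

This leaves two questions. For which correlation matrices is the ranking optimal? When it is not, how many discoveries does it lose?

### 1.2 Exchanging Discoveries

The FDX depends on the posterior spread of the number of false discoveries as well as on its mean. Two hypotheses with nearly equal *lfdr* contribute nearly equally to the mean, but they may contribute very differently to the spread. Our lower bounds exploit this difference.

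> **Improving a ranked rule: a prototype**
>
> **Step 1.** Just below the cutoff, drop hypotheses whose states are positively correlated with the other rejections.
>
> **Step 2.** Replace them by hypotheses just above the cutoff that are independent of the rejections.
>
> **Step 3.** Spend the reduction in variance on additional rejections.

### 1.3 Our Contributions

All results concern oracle rules in the Gaussian model of Basu et al. (2021).

- **Exchangeability is necessary.** Suppose that $\gamma\le1/2$, that $m>\lceil1/\gamma\rceil$, and that rejecting everything violates the constraint. Then the ranking is optimal only for equicorrelated matrices (Proposition 1).
- **The loss can be polynomial in $m$.** Let $\gamma$ be below the null proportion. Blocks of size $b\le c(m/\log m)^{2/3}$ can cost order $b\log m$ discoveries. A single correlated statistic can cost order $m^{2/3}(\log m)^{1/3}$ (Proposition 2).
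- **The block bound is sharp up to $\sqrt{\log m}$** among nondegenerate block models (Proposition 3). For positively correlated pairs, the loss has exact order $\log m$ (Proposition 4).

### 1.4 Connection to Existing Work

Optimality of *lfdr* thresholding for the marginal false discovery rate (FDR) is due to Sun and Cai (2007) and, under dependence, to Xie et al. (2011). Heller and Rosset (2021, Theorem 2.1) show that optimal FDR and positive FDR rules follow the *lfdr* ranking under any dependence among the statistics. The regret studied here is therefore zero for all three criteria. We follow Heller and Rosset in using Lagrange duality.

For dependent posteriors, Bolin and Lindgren (2015) optimize joint excursion sets over parametric families, and Perrot-Dockès et al. (2021) bound the FDP of selected sets in hidden Markov models. The closest precedent for our results is the numerical example of Basu et al. (2021). We know of no earlier characterization of optimality or lower bound that grows with $m$.

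Our large-block example uses the random binning idea of Slepian and Wolf (1973) at its critical rate. Recovery of a discrete vector from one precise linear measurement appears in Gamarnik and Zadik (2018). Abrupt posterior transitions in linear models are studied by Reeves et al. (2019).

### 1.5 Organization

Section 2 defines the regret, Section 3 characterizes when it vanishes, and Section 4 bounds its size. Section 5 discusses what remains open. The supplementary material proves the main lemma behind the large-block example and the upper bounds.

## 2 Problem Formulation

### 2.1 Model and Notation

Fix $\pi,\gamma,\alpha\in(0,1)$ and $\mu>0$. For a positive definite correlation matrix $\Sigma$, let
$$
\theta_i\overset{iid}{\sim}\text{Bernoulli}(\pi),\quad i\in[m],\qquad Z\mid\theta\sim\mathcal N(\mu\theta,\Sigma).
$$
Write $N_i=1-\theta_i$ for the null indicator, $\nu$ for the posterior law, and $T_i=\nu(N_i=1)$ for the *lfdr* given all the data. With $J=\mu^2\Sigma^{-1}$,
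$$
\nu(\theta)\propto\exp\Big(\sum_i h_i\theta_i-\sum_{i<j}J_{ij}\theta_i\theta_j\Big),\qquad h_i=\mu(\Sigma^{-1}Z)_i-\frac{J_{ii}}2+\log\frac{\pi}{1-\pi}.\tag{1}
$$
The vector $h$ has a positive density on $\mathbb R^m$.

For a rejection set $S$, put $V(S)=\sum_{i\in S}N_i$ and
$$
G(S)=\sum_{i\in S}(1-T_i),\qquad M(S)=\sum_{i\in S}(T_i-\gamma),
$$
$$
\sigma^2(S)=\operatorname{Var}_\nu V(S),\qquad q(S)=\nu\{V(S)>\gamma|S|\}.
$$
Call $S$ *ranked* if $T_i\le T_j$ whenever $i\in S$ and $j\notin S$. Let $S_t=\{i:T_i\le t\}$. Every ranked set either contains $S_t$ or is contained in it.

### 2.2 FDX, Power and Regret

A rule selects $S$ from the data, possibly with randomization. Its FDX is $\mathbb E q(S)$, and its expected number of true positives (ETP) is $\mathbb E G(S)$.

Let $\mathrm{ETP}^*$ be the largest ETP subject to $\mathrm{FDX}\le\alpha$. Let $\mathrm{ETP}^{\rm rk}$ be the same maximum over rules that select only ranked sets. The *regret* is
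$$
\mathrm{Reg}(\Sigma)=\mathrm{ETP}^*-\mathrm{ETP}^{\rm rk}.
$$
A lower bound on the regret thus applies to every valid way of choosing a cutoff. These definitions, and the next lemma, apply to any experiment about $\theta$.

**Lemma 1** (Duality). *For either class of sets, the optimal ETP is attained and equals*
$$
\min_{\lambda\ge0}\Big[\lambda\alpha+\mathbb E\max_S\{G(S)-\lambda q(S)\}\Big].
$$
*Any minimizer $\lambda$ is at most $m/\alpha$, and an optimal rule almost surely selects a maximizer of $G-\lambda q$.*

*Proof.* The attainable pairs (FDX, ETP) form a convex set containing $(0,0)$. This set is compact, by weak-* compactness of the selection probabilities. Since $\alpha>0$, strong duality and complementary slackness hold. The inner maximum is nonnegative, so $\lambda\alpha\le m$. ∎

## 3 Exchangeability Is Necessary

**Proposition 1** (Exact Characterization). *Let $\gamma\le1/2$, $m>\lceil1/\gamma\rceil$ and $\alpha<\mathbb P\{\mathrm{Binomial}(m,1-\pi)>\gamma m\}$. Then $\mathrm{Reg}(\Sigma)=0$ if and only if all off-diagonal entries of $\Sigma$ are equal.*

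*Proof.* Sufficiency follows from the swapping argument of Basu et al. (2021). If $\Sigma$ is equicorrelated, the $J_{ij}$ with $i\ne j$ are equal. When $h_i>h_j$, swapping states turns each configuration with $(\theta_i,\theta_j)=(0,1)$ into a more probable one. Hence $T_i<T_j$ exactly when $h_i>h_j$. In that case, replacing $j\in S$ by $i\notin S$ increases $G$ and does not increase $q$.

For necessity, we first show that $\Sigma^{-1}=\operatorname{diag}(d)+c\mathbf 1\mathbf 1^\top$ forces equicorrelation. Multiplying by $\Sigma$ gives
$$
\Sigma_{ij}d_j=\mathbb 1\{i=j\}-c(\Sigma\mathbf 1)_i .
$$
Since $\Sigma_{ii}=1$, we get $\Sigma_{ij}d_j=d_i-1$ for $i\neq j$. By symmetry, $(1+\Sigma_{ij})(d_i-d_j)=0$. As $\Sigma_{ij}>-1$, all $d_i$ agree, and $\Sigma$ is equicorrelated.

So if $\Sigma$ is not equicorrelated, we may relabel the indices to have $J_{13}>J_{12}$. Let $\lambda$ be a minimizer for the unrestricted problem. Then $\lambda>0$, since otherwise the optimal rule would always reject everything.

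Put $k=\lceil1/\gamma\rceil$, so that
$$
\gamma(k-1)<1\le\gamma k<\gamma(k+1)<2 .
$$
Split $\{4,\dots,m\}$ into a set $A$ of size $k-2$ and a remainder $B$. Send $h_i\to+\infty$ on $A$ and $h_i\to-\infty$ on $B$. In the limit, $A$ is surely non-null, $B$ is surely null, and $(\theta_1,\theta_2,\theta_3)$ has a law of the form (1) with freely chosen fields $\eta_1,\eta_2,\eta_3$.

Fix $\eta_1>\log\lambda$ and put $r_j=(1+e^{\eta_1-J_{1j}})^{-1}$, so that $r_3>r_2$. Let $\varepsilon_j=1-T_j$. Send $\eta_2,\eta_3\to-\infty$, with their difference chosen so that $\varepsilon_3/\varepsilon_2$ tends to a point of
$$
\Big(\frac{1+\lambda r_2}{1+\lambda r_3},\,1\Big).
$$
Eventually $T_1<1/(1+\lambda)$ and $T_1<T_2<T_3$. The ranking is then $A,1,2,3,B$, and $G-\lambda q$ takes the following values.

| Set | Value |
|---|---|
| a subset of $A$ | at most $k-2$ |
| $A\cup\{1\}$ | $u:=k-1-(1+\lambda)T_1>k-2$ |
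| $A\cup\{1,j\}$, $j=2,3$ | $u+\varepsilon_j\{1+\lambda r_j+o(1)\}$ |
| a superset of $A\cup\{1,2,3\}$ | $u-\lambda(1-T_1)+o(1)$ |

The unranked set $A\cup\{1,3\}$ therefore strictly beats every ranked set. By continuity, this remains true on a nonempty open set of finite vectors $h$, which has positive probability. Lemma 1 gives $\mathrm{ETP}^{\rm rk}<\mathrm{ETP}^*$. ∎

## 4 The Size of the Regret

### 4.1 Lower and Upper Bounds

From now on, assume $\gamma<1-\pi$. Write $L=\log m$ and take $m$ sufficiently large. Positive constants $c,C$ may change from line to line. They depend only on $\pi,\mu,\gamma,\alpha$ and, where these appear, on the constants $\tau,\rho,\beta$ below.

A matrix is *$b$-block* if it is block diagonal with blocks of size at most $b$. A model is *nondegenerate* with constant $\tau>0$ if
$$
\mathbb E\,M(S_{1-\tau})\ge\tau m.\tag{2}
$$
This says that rejecting everything with *lfdr* at most $1-\tau$ overshoots the tolerance on average. It keeps the relevant cutoffs away from one.

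**Proposition 2** (Lower Bounds).

*(a) For every integer $2\le b\le c(m/L)^{2/3}$, there is a $b$-block matrix with $\mathrm{Reg}(\Sigma)\ge cbL$. It satisfies (2) with $\tau$ depending only on $\pi,\mu,\gamma$.*

*(b) There is a correlation matrix with $\mathrm{Reg}(\Sigma)\ge cm^{2/3}L^{1/3}$ that differs from the identity only in one row and the corresponding column. Its off-diagonal entries are at most $C/\sqrt m$ in absolute value, and its eigenvalues lie in $(0,2)$.*

**Proposition 3** (Upper Bound). *Every $b$-block matrix satisfying (2) has $\mathrm{Reg}(\Sigma)\le CbL^{3/2}$.*

**Proposition 4** (Correlated Pairs). *If $\Sigma$ consists of $m/2$ blocks of size two with a fixed correlation $\rho\in(0,1)$, then $cL\le \mathrm{Reg}(\Sigma)\le CL$.*

We use three standard estimates. First, let $\Xi$ be a sum of independent variables with values in $[0,B]$. By Chernoff's bounds, with probability at least $1-m^{-5}$,
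$$
\Xi\le2\mathbb E\Xi+CBL\qquad\text{and}\qquad \mathbb E\Xi\le2\Xi+CBL.\tag{3}
$$
Next, let $X$ be a sum of independent centered variables bounded by $b$, with variance $\sigma^2$ and third moment $\psi$. Write $\bar\Phi$ for the standard normal upper tail. Feller (1943) gives, with absolute constants and for $1\le x\le c\sigma/b$,
$$
\log\mathbb P(X>x\sigma)=\log\bar\Phi(x)+\frac{x^3\psi}{6\sigma^3}+O\Big(\frac{x^4b^2}{\sigma^2}+\frac{xb}{\sigma}\Big).\tag{4}
$$
Finally, let $X'\sim\mathcal N(0,\sigma^2)$. Zaitsev (1987) gives, for all real $x$ and all $y>0$,
$$
\mathbb P(X'>x+y)-Ce^{-cy/b}\le\mathbb P(X>x)\le\mathbb P(X'>x-y)+Ce^{-cy/b}.\tag{5}
$$

### 4.2 Properties of the Optimal Rules

We need a slightly larger class of models. In a *$b$-block experiment*, the indices are divided into blocks of size at most $b$, and the states and data of different blocks are independent. For each $i$, the data include either $\theta_i$ itself or a statistic with conditional law $\mathcal N(\mu\theta_i,1)$. The posterior is then a product over blocks.

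Assume (2) and $b\le c_1m/L$, with $c_1$ small. Jensen's inequality gives $\mathbb E(\gamma-T_i)_+\ge4c_0$ for a constant $c_0>0$ that depends only on $\pi,\mu,\gamma$. Put
$$
t_0=\gamma+c_0,\qquad t_1=1-\tau,\qquad r=\sqrt{mbL}.
$$
By Hoeffding's inequality over blocks, with probability at least $1-m^{-2}$,
$$
M(S_{t_0})\le-c_0m\qquad\text{and}\qquad M(S_{t_1})\ge\tau m/2.\tag{6}
$$

Suppose that $t\in[t_0,t_1]$ separates the *lfdr* values in a ranked set $S^\circ$ from those outside it. Let $\kappa=(1-t)/(t-\gamma)\le C$. Since $1-T_i=\kappa(T_i-\gamma)+(1+\kappa)(t-T_i)$, every set $S$ satisfies
$$
G(S)-G(S^\circ)=\kappa\{M(S)-M(S^\circ)\}-(1+\kappa)\sum_{i\in S\triangle S^\circ}|T_i-t|.\tag{7}
$$

**Lemma 2** (Location of the Cutoff). *Let $\lambda$ be a minimizer for the ranked problem. On the event (6), suppose that $S$ maximizes $G-\lambda q$ over either class and that $q(S)<1-m^{-2}$. Then $q(S)\le Cr/m$. If $S$ is ranked, then also $S_{t_0}\subset S\subsetneq S_{t_1}$.*

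*Proof.* By Hoeffding's inequality, $M(S)\le-r$ implies $q(S)\le m^{-2}$, and $M(S)\ge r$ implies $q(S)\ge1-m^{-2}$.

Choose a ranked set $S^\circ$ between $S_{t_0}$ and $S_{t_1}$ with $-r-1\le M(S^\circ)\le-r$. By (7), every $S$ with $q(S)<1-m^{-2}$ has $G(S)\le G(S^\circ)+Cr$. On the other hand, $|S_{t_1}\setminus S^\circ|\ge\tau m/2$, so $G([m])\ge G(S^\circ)+\tau^2m/2$.

If $\lambda<\tau^2m/4$, the set $[m]$ would beat every such $S$ whenever (6) holds. The optimal ranked rule would then have FDX at least $(1-m^{-2})^2>\alpha$. Hence $\lambda\ge\tau^2m/4$.

Comparing the maximizer with $S^\circ$ now gives $q(S)\le Cr/m$ and $G(S)\ge G(S^\circ)-1>G(S_{t_0})$. Together with $M(S)<r<M(S_{t_1})$, this gives the inclusions. ∎

### 4.3 The Exchange Procedure

Let $\mathcal I=[t_0/2,\,1-\tau/2]$ and fix $\beta\in(0,1)$. Call an index $i$ *entangled* if
$$
\sum_{j\in S_t\setminus\{i\}}\operatorname{Cov}_\nu(N_i,N_j)\ge\beta b\qquad\text{for all }t\in[t_0,t_1].
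$$
Call it *isolated* if every other member of its block has *lfdr* above $1-\tau/2$.

**Lemma 3** (Gain from Exchanges). *Consider a $b$-block experiment that satisfies (2), in which no $T_i$ has an atom in $(0,1)$. Suppose that for every interval $I\subset\mathcal I$:*

*(i) the expected number of entangled indices with $T_i\in I$ is at least $\beta|I|m/\sqrt b$;*

*(ii) the expected number of isolated indices with $T_i\in I$ is at least $\beta|I|m$.*

*Suppose also that*

*(iii) $\mathbb E\max_t\sigma^2(S_t)\le m\sqrt b/\beta$.*

*If $b\le c_2(m/L)^{2/3}$ for a sufficiently small constant $c_2$, then the regret is at least $cbL$.*

*Proof.* Set
$$
v=m\sqrt b,\qquad \zeta=b\sqrt{L/v},\qquad \varepsilon=\eta\zeta,\qquad d=\lfloor c_3\varepsilon m/\sqrt b\rfloor.
$$
Here $c_3$ is a small constant, $\eta$ is then chosen small, and finally $c_2$ is chosen so that $\zeta\le\eta^2$. The constants $c,C$ in this proof do not depend on $\eta$. Note that
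$$
bd\asymp\varepsilon v,\qquad \varepsilon d\asymp\eta^2bL,\qquad \varepsilon m/\sqrt b\ge bL/\eta .
$$

*Step 1: a favorable event.* Partition $\mathcal I$ into intervals with lengths between $\varepsilon/4$ and $\varepsilon/3$. In each interval, count at most $\lceil\beta b\rceil$ entangled indices per block. This retains at least a fraction $\beta$ of them. By (3), with probability $1-o(1)$, every interval contains at least $d+b$ counted entangled indices and at least $2d$ isolated indices.

By Cauchy–Schwarz, a block with an entangled index contributes at least $4\beta^2b^2$ to $\sigma^2(S_t)$. By (i) and (3), there are at least $cm/b^{3/2}$ such blocks with probability $1-o(1)$. Combining this with (iii) and Markov's inequality gives
$$
cv\le\sigma^2(S_t)\le Cv\qquad(t_0\le t\le t_1)
$$
outside an event of probability at most $(1-\alpha)/2+o(1)$.

Let $S$ be the set selected by the optimal ranked rule. Validity implies $\mathbb P\{q(S)<1-m^{-2}\}\ge1-\alpha-o(1)$. So all the events above, together with (6), hold with probability at least $(1-\alpha)/3$. We work on their intersection.

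By Lemma 2, $t=\max(t_0,\max_{i\in S}T_i)$ lies in $[t_0,t_1]$. Almost surely, different blocks share no *lfdr* value in $(0,1)$, so $S$ and $S_t$ differ in at most one block. Thus $\sigma^2:=\sigma^2(S)\asymp v$.

*Step 2: the standardized margin.* Let $x=-M(S)/\sigma$. Lemma 2 gives $q(S)\le m^{-1/7}$. By (4), the tail probability at $\sqrt L/4$ exceeds $m^{-1/7}$, so $x\ge\sqrt L/4$.

Suppose $x>4\sqrt L$, and add the next index in the ranking. This raises $G$ by at least $\tau$, and Bernstein's inequality bounds the new value of $q$ by $m^{-2}$. Since $\lambda\le m/\alpha$, this contradicts maximality. Hence
$$
\sqrt L/4\le x\le4\sqrt L .
$$

*Step 3: the exchange.* Choose a set $A$ of $d$ entangled indices with *lfdr* in $(t-\varepsilon,t)$. Take at most $\lceil\beta b\rceil$ from each block, and none from the exceptional block of Step 1. Remove $A$ from $S$. Then add $d+e$ isolated indices with *lfdr* in $(t,t+\varepsilon)$, where $e=\lceil8\varepsilon d/\tau\rceil\le d$. Call the result $S'$. Then
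$$
G(S')-G(S)\ge-2\varepsilon d+e\tau/2\ge2\varepsilon d,\qquad |M(S')-M(S)|\le C\varepsilon d.\tag{8}
$$

The removal lowers the variance by at least
$$
\sum_{i\in A}T_i(1-T_i)+2\beta bd-\beta bd/4 .
$$
The added indices lie in distinct blocks that do not meet $S$, so each adds exactly $T_i(1-T_i)$. Therefore $\sigma^2(S')\le\sigma^2-\beta bd/2$.

Changing one index alters the variance by $O(b)$ and the third central moment by $O(b^2)$. Using primes for quantities associated with $S'$, we obtain
$$
1-\sigma'/\sigma\asymp\varepsilon,\qquad|\psi'-\psi|\le C\varepsilon bv .
$$
Also $\varepsilon d/\sigma\le C\eta\varepsilon\sqrt L$. For small $\eta$, it follows that $c\varepsilon\sqrt L\le x'-x\le C\varepsilon\sqrt L$.

*Step 4: validity.* Apply (4) to both sets. Using $(\log\bar\Phi)'(x)\le-x$ and $|\psi|\le b\sigma^2$, we get
$$
\log\frac{q(S')}{q(S)}\le-c\varepsilon L+C(\varepsilon\zeta L+\zeta^2L+\zeta)
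\le\zeta L\,(-c\eta+C\eta^2+C/L)<0 .
$$
Replacing $S$ by $S'$ on the favorable event therefore preserves FDX control. By (8), it increases the ETP by at least $c\eta^2bL$. ∎

**Remark 1.** The improved rule has posterior exceedance probability no larger than that of the ranked rule on every data set. Its gain does not come from moving error probability between data sets.

### 4.4 Examples

*Proof of the lower bound in Proposition 4.* We have $\mathbb E T_i=1-\pi>\gamma$ and $T_i<1$, so (2) holds for small $\tau$.

Within a pair, $(h_1,h_2)\mapsto(1-T_1,1-T_2)$ is the mean map of a minimal exponential family. It is thus a diffeomorphism onto $(0,1)^2$, and $(T_1,T_2)$ has a continuous positive density. Since $J_{12}<0$, the posterior covariance is positive, and it is bounded below on compact sets.

Consequently, for small $\beta$, an index with *lfdr* in $\mathcal I$ is entangled whenever its partner's *lfdr* lies in $[t_0/2,t_0]$. It is isolated whenever its partner's *lfdr* exceeds $1-\tau/2$. This gives (i) and (ii), and (iii) is immediate. Apply Lemma 3 with $b=2$. ∎

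For large blocks we use an auxiliary experiment. A *hashed block* of size $n$ reveals independent observations $X_i\sim\mathcal N(\mu\theta_i,1)$, together with the exact value of $a^\top\theta$ for a fixed integer vector $a$. We choose $a$ so that this one number is on the verge of identifying $\theta$. With probability at least of order $n^{-1/2}$, the posterior then divides its mass between the truth and a diffuse remainder. This correlates a positive fraction of the states.

**Lemma 4** (A Critical Block). *Fix $0<t_0<t_1=1-\tau$. For all large $n$, there is a nonzero $a\in\mathbb Z^n$ with $\max_i|a_i|\le2\|a\|/\sqrt n$ whose hashed block satisfies*
$$
\mathbb E\max_t\sigma^2(S_t)\le Cn^{3/2}.
$$
*For a small constant $\beta$ and $b=n$, the expected number of entangled indices with $T_i\in I$ is at least $c|I|\sqrt n$ for every interval $I\subset\mathcal I$. No $T_i$ has an atom in $(0,1)$.*

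The proof is in Supplement A.

*Proof of Proposition 2.* For $b$ below any fixed constant, part (a) follows from the pair model with $\rho=1/2$. For larger $b$, put $n=\lfloor(b-1)/2\rfloor$ and let $\varphi>0$ be a small constant.

Consider an experiment with $2\lfloor\varphi m/b\rfloor$ hashed blocks of size $n$. For (a), arrange them in groups of two. For (b), take $b=\lfloor c(m/L)^{2/3}\rfloor$ and put them all in one group. Give each group one extra index, whose state is revealed exactly. All remaining indices, at least $(1-\varphi)m$ of them, carry independent Gaussian statistics.

Let $U$ denote the *lfdr* of an independent statistic. Then
$$
\mathbb E M(S_{1-\tau})\ge(1-\varphi)m\,\mathbb E\big[(U-\gamma)\mathbb 1\{U\le1-\tau\}\big]-\gamma\varphi m\ge\tau m
$$
for small $\varphi$ and $\tau$, whatever is observed within the groups. The independent indices supply (ii), and Lemma 4 supplies (i) and (iii). By Lemma 3, this $n$-block experiment has regret at least $cbL$.

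It remains to approximate it by a Gaussian model. Consider a group with $k\ge2$ hashed blocks and extra index $0$. Choose $\omega_1,\dots,\omega_k\in[1,2]$ algebraically independent over $\mathbb Q$, and concatenate $w=(\omega_1a,\dots,\omega_ka)$. Write $X=\mu\theta+\xi$ for the independent observations in these blocks. For $\delta>0$ and an independent $\xi'\sim\mathcal N(0,1)$, replace all the exact measurements in the group by
$$
Z_0=\mu\theta_0+\frac{w^\top\xi+\delta\xi'}{R_\delta},\qquad R_\delta=(\|w\|^2+\delta^2)^{1/2}.
$$
The correlation matrix of $(Z_0,X)$ given the states is the identity, apart from the entries $w_i/R_\delta$ in row and column $0$. These entries are at most $4/\sqrt{kn}$ in absolute value. The eigenvalues other than one are $1\pm\|w\|/R_\delta$. The resulting matrix $\Sigma_\delta$ therefore has the form required in (a) or (b).

Observing $(Z_0,X)$ is equivalent to observing $X$ and
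$$
R_\delta Z_0-w^\top X=\mu(R_\delta\theta_0-w^\top\theta)+\delta\xi' .
$$
The numbers $R_0,\omega_1,\dots,\omega_k$ are linearly independent over $\mathbb Q$. Otherwise the quadratic form $\|a\|^2\sum_\ell\omega_\ell^2$, which has rank $k\ge2$, would be the square of a linear form. Hence $R_0\theta_0-w^\top\theta$ determines, and is determined by, $\theta_0$ and the $k$ hash values. For fixed $m$, the posterior thus converges almost surely to that of the auxiliary experiment as $\delta\to0$.

By Lemma 1 and bounded convergence, uniformly in $\lambda\in[0,m/\alpha]$, the value $\mathrm{ETP}^*$ converges. A set that is ranked along a sequence $\delta\to0$ is also ranked in the limit. So Lemma 1 and the reverse Fatou lemma bound $\limsup\mathrm{ETP}^{\rm rk}$ by the ranked optimum of the auxiliary experiment. For small $\delta$, the regret of $\Sigma_\delta$ is therefore at least half the auxiliary regret. ∎

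Proposition 3 and the upper bound in Proposition 4 are proved in Supplement B.

## 5 Discussion

Under the conditions of Proposition 1, the exchangeability assumption of Basu et al. (2021) cannot be weakened within their Gaussian model. Among nondegenerate models with blocks of size $2\le b\le c(m/\log m)^{2/3}$, the worst-case regret lies between constant multiples of $b\log m$ and $b(\log m)^{3/2}$. The ranking is thus inexpensive for small blocks, and its worst-case cost grows linearly in the block size, up to this logarithmic gap.

Three questions remain. We have not closed the factor $\sqrt{\log m}$ for general blocks. We do not know whether $2/3$ is the largest exponent over all correlation matrices. Finally, our large-block matrices are nearly singular, and we do not know whether polynomial regret is possible when the smallest eigenvalue is bounded away from zero.

---

# Supplementary Material

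## A Proof of Lemma 4

Let $y^*\in\{0,1\}^n$ be the true vector of null indicators, and let $U_i=\mathbb P(y_i^*=1\mid X_i)$. The logit of $U_i$ is a Gaussian mixture, so $U_i$ has a bounded, continuous, positive density on $(0,1)$.

Let $P$ be the product Bernoulli law with means $U$, and write $\bar y=y-U$. The posterior $\nu$ is $P$ conditioned on the *bucket*
$$
\mathcal B=\{y:a^\top y=a^\top y^*\}.
$$
Given $(a,y^*,X_{-i})$, either $T_i\in\{0,1\}$ identically, or
$$
\log\{(1-T_i)/T_i\}=\mu X_i+\text{constant}.\tag{9}
$$
This proves the assertion about atoms.

Let $H>0$ be the conditional entropy of $y_1^*$ given $X_1$. Set
$$
Q=\lceil e^{nH}/\sqrt n\rceil,\qquad p_0=1/(Q\sqrt n).
$$
In Steps 1–4, the $a_i$ are independent and uniform on $\{-Q,\dots,Q\}$. If $u\in\{0,\pm1\}^n$ has $d\ge1$ nonzero entries, then
$$
\max_k\mathbb P(a^\top u=k)\le\frac1{Q\sqrt d},\qquad\mathbb P(a^\top u=0)\ge cp_0.\tag{10}
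$$
The first bound follows from inequality (5) of Mattner and Roos (2007). The second follows from Chebyshev's inequality, because $a^\top u$ is symmetric and unimodal with variance at most $nQ^2$.

We repeatedly use the fact that $y^*$ has law $\nu$ given the observations and $a$, often called the Nishimori identity.

**Step 1: distinct posterior draws are nearly orthogonal.** By Hoeffding's inequality, the configurations with $|\langle\bar y,\bar y^*\rangle|>n^{0.6}$ have $P$-mass at most $2e^{-2n^{0.2}}$. Each $y\ne y^*$ falls in $\mathcal B$ with probability at most $1/Q$. There are at most $3nQ$ buckets, so
$$
\mathbb P\{P(\mathcal B)\le n^{-5}/Q\}\le3n^{-4}.
$$
It follows that the distinct pairs with $|\langle\bar y,\bar y'\rangle|>n^{0.6}$ have expected $\nu\otimes\nu$-mass $O(n^{-4})$. By Markov's inequality, with probability $1-O(n^{-2})$,
$$
\sum_{y\ne y'}\nu(y)\nu(y')\langle\bar y,\bar y'\rangle^2\le2n^{1.2}.\tag{11}
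$$

**Step 2: intermediate posterior weights are rare.** Choose $\delta>0$ so that a Hamming ball of radius $\delta n$ has at most $e^{nH/2}$ points. Except with probability $e^{-cn}$, all other points of $\mathcal B$ are at distance at least $\delta n$ from $y^*$.

Condition on such a pair $(a,y^*)$, and let $\Lambda=\log[\nu(y^*)/\{1-\nu(y^*)\}]$. Unless $\mathcal B=\{y^*\}$, the derivative of $\Lambda$ in $X$ along the unit vector $(2\theta-\mathbf 1)/\sqrt n$ is at least $\mu\delta\sqrt n$. The noise component in this direction is standard normal and independent of the other components. So $\Lambda$ has density at most $C/\sqrt n$.

Since $\nu(y^*)^{1/3}\{1-\nu(y^*)\}\le\min(e^{\Lambda/3},e^{-\Lambda})$, we obtain
$$
\mathbb E\sum_y\nu(y)^{4/3}\{1-\nu(y)\}\le C/\sqrt n.\tag{12}
$$

**Step 3: the variance bound.** Let $B=\sum_y\nu(y)\bar y\bar y^\top$ and $u=\|B\|_{\rm op}/n$. On the event (11), bounding the operator norm by the Frobenius norm gives
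$$
u^{4/3}\le\sum_y\nu(y)^{4/3}+Cn^{-8/15}.
$$

Let $S_t^U=\{i:U_i\le t\}$. Let $K$ be the Kolmogorov distance between the empirical and true laws of the $U_i$. Since $\|T-U\|^2\le nu$, for every $s>0$ we have
$$
|S_t\triangle S_t^U|\le Cns+2nK+nu/s^2 .
$$
Take $s=u^{1/3}$ and use $uK\le u^{4/3}+K^4$. This gives
$$
\sigma^2(S_t)\le\mathbf 1_{S_t}^\top B\,\mathbf 1_{S_t}
\le2\sum_y\nu(y)\langle\bar y,\mathbf 1_{S_t^U}\rangle^2+Cn^2(u^{4/3}+K^4).
$$
Use this bound when $\max_y\nu(y)\le1/2$. Otherwise use $\sigma^2(S_t)\le n^2\{1-\max_y\nu(y)\}$. In both cases, on the event (11),
$$
\max_t\sigma^2(S_t)\le2\sum_y\nu(y)\max_t\langle\bar y,\mathbf 1_{S_t^U}\rangle^2+Cn^2\Big[\sum_y\nu(y)^{4/3}\{1-\nu(y)\}+n^{-8/15}+K^4\Big].
$$
The first term has expectation at most $2n$, by Doob's inequality given $X$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathbb EK^4=O(n^{-2})$. Off the event (11), the variance is at most $n^2$. With (12), we conclude that $\mathbb E\max_t\sigma^2(S_t)\le Cn^{3/2}$.

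**Step 4: the posterior splits with probability at least $c/\sqrt n$.** Call $X$ *typical* if the following hold:

- for $y\sim P$, the variable $-\log P(y)$ has mean within $C\sqrt n$ of $nH$ and variance in $[cn,Cn]$;
- $\sum_iU_i(1-U_i)\ge cn$.

For suitable constants, $X$ is typical with probability at least $1/2$. The summands of $\log P(y)$ have uniformly bounded third absolute central moments. So for typical $X$ and a large constant $k_0$, the Berry–Esseen theorem gives
$$
P\{y:e^{-k_0}p_0\le P(y)\le p_0\}\asymp n^{-1/2},\tag{13}
$$
$$
P\{y:P(y)\le p_0/n\}\ge c,\qquad P\{y:p_0/n<P(y)\le np_0\}\le \frac{C\log n}{\sqrt n}.\tag{14}
$$

Fix a typical $X$ and a $y^*$ in the set (13), so that only $a$ is random. Draw $y,y'$ independently from $P$. Except with probability $e^{-cn}$, each of the supports of $y-y^*$ and $y'-y^*$ has at least $cn$ elements outside the other. For such a pair, condition on the coordinates of $a$ outside these two disjoint sets. By (10), each point lies in $\mathcal B$ with probability at most $Cp_0$, and both do with probability at most $Cp_0^2$. For any distinct $y,y'\neq y^*$, both lie in $\mathcal B$ with probability at most $Q^{-2}$.

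Let $W=P(\mathcal B\setminus\{y^*\})$, and let $W_0$ be the contribution to $W$ from points with $P(y)\le p_0/n$. The preceding bounds, (10) and (14) give
$$
\mathbb EW\le Cp_0,\qquad\mathbb EW_0\ge cp_0,\qquad\mathbb EW_0^2\le Cp_0^2 .
$$
In the last bound, the diagonal terms contribute at most $(p_0/n)\mathbb EW_0$. By the Paley–Zygmund and Markov inequalities, $cp_0\le W\le Cp_0$ with probability at least $c$.

Points with $p_0/n<P(y)\le np_0$ contribute $O(p_0\log n/\sqrt n)$ to $\mathbb EW$. Heavier points are excluded from $\mathcal B$ by $W\le Cp_0$. So we may also require, still with probability at least $c$, that $P(y)\le p_0n^{-1/4}$ on $\mathcal B\setminus\{y^*\}$.

When (11) also holds, the Frobenius bound shows that, for a constant $D$,
$$
\nu=w\delta_{y^*}+(1-w)\nu',\qquad \frac1D\le w\le1-\frac1D,\qquad\Big\|\sum_y\nu'(y)\bar y\bar y^\top\Big\|_{\rm op}\le Dn^{7/8}.\tag{15}
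$$

Let $\mathcal G$ be the event on which all of the following hold:

- $X$ is typical and $y^*$ lies in the set (13);
- the decomposition (15) holds;
- the empirical law of $(y_i^*,U_i)$ is within $n^{-1/4}$ of the true law on every set $\{j\}\times[0,s]$.

The last condition fails with probability $O(e^{-c\sqrt n})$ by DKW, and (11) fails with probability $O(n^{-2})$. Hence $\mathbb P(\mathcal G)\ge c/\sqrt n$.

By (13), $\mathbb P(\mathcal G\mid a)\le C/\sqrt n$ for every $a$. Therefore $\mathbb P(\mathcal G\mid a)\ge c/\sqrt n$ for a fixed positive fraction of the vectors $a$. By Step 3, Markov's inequality and the law of large numbers, one of these vectors also satisfies the variance bound and $\|a\|^2\ge nQ^2/4$. Fix this $a$.

**Step 5: a split posterior has entangled indices.** Consider any law $\nu$ that satisfies (15) for some fixed $D$, where $(y^*,U)$ satisfies the empirical condition in $\mathcal G$. We claim that every $i$ with $y_i^*=0$ and $T_i\ge t_0/2$ is entangled.

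Let $U'$ be the mean of $\nu'$. Then $\|U'-U\|^2\le Dn^{7/8}$ and $T=wy^*+(1-w)U'$. Because $U_1$ has a bounded density, $S_t$ differs from $\{j:wy_j^*+(1-w)U_j\le t\}$ in $o(n)$ places, uniformly in $t$ and $w$. Using $\mathbb P(y_1^*=1\mid U_1)=U_1$, we obtain, for $t\in[t_0,t_1]$,
$$
\frac1n\sum_{j\in S_t}(U_j'-y_j^*)=\mathbb E\Big[U_1(1-U_1)\,\mathbb 1\Big\{\frac{t-w}{1-w}<U_1\le\frac t{1-w}\Big\}\Big]+o(1)\ge c .
$$
Here the expectation is over $U_1$, with $t$ and $w$ held fixed. For $y_i^*=0$, the law of total covariance gives
$$
\operatorname{Cov}_\nu(N_i,V(S_t))=w(1-w)U_i'\sum_{j\in S_t}(U_j'-y_j^*)+(1-w)\operatorname{Cov}_{\nu'}(N_i,V(S_t)).
$$
The first term is at least $cn$, because $U_i'\ge T_i\ge t_0/2$. The second is $O(n^{15/16})$ by (15). Removing the term $j=i$ changes the covariance by at most $1/4$. This proves the claim.

**Step 6: entangled indices reach every interval.** On $\mathcal G$, at least $cn$ indices satisfy
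$$
y_i^*=0,\qquad|X_i|\le1,\qquad c\le T_i\le1-c .
$$
This follows from the empirical condition, the identity $T_i=(1-w)U_i'$, and $\|U'-U\|^2=o(n)$. Let $E_i$ be the event that $\mathcal G$ holds and $i$ is such an index. Then $\sum_i\mathbb P(E_i)\ge c\sqrt n$.

Condition on a value of $(y^*,X_{-i})$ for which $E_i$ has positive conditional probability. By (9), the values of $X_i$ that give $T_i\in I$ form an interval of length at least $c|I|$ inside $[-C,C]$. This interval has conditional probability at least $c|I|$.

At each of these values, the posterior is obtained from a posterior on $\mathcal G$ by multiplying the weights by factors in $[c,C]$ and normalizing. It therefore satisfies (15) with a larger constant $D$ and the original centering vector $U$. By Step 5, $i$ is entangled. Thus
$$
\mathbb P(i\text{ is entangled},\ T_i\in I)\ge c|I|\,\mathbb P(E_i).
$$
Summing over $i$ completes the proof. ∎

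## B Proofs of the Upper Bounds

Let $\Gamma_i(t)=\operatorname{Cov}_\nu(N_i,V(S_t))$. The next lemma shows that large covariances cannot concentrate on the indices nearest the cutoff.

**Lemma 5** (Covariances near the Cutoff). *Let $\Sigma$ be $b$-block, $t\in[t_0,t_1]$ and $0<s\le1/(b\sqrt L)$. The density of each $T_i$ is at most $C$ on $\mathcal I$, and*
$$
\mathbb E\sum_i\big(s|\Gamma_i(t)|-|T_i-t|\big)_+\le Cs^2b\sqrt L\;\mathbb E\sigma^2(S_t)+1.
$$

*Proof.* Given $\theta$, the vector $h$ is Gaussian with precision matrix $\Sigma/\mu^2$. Since $\Sigma_{ii}=1$, the law of $h_i$ given $(\theta,h_{-i})$ is normal with variance $\mu^2$. Its mean is $\mu^2\theta_i$ plus a function of $h_{-i}$.

By (1), $\log\{(1-T_i)/T_i\}$ equals $h_i$ plus a function of $h_{-i}$. Given $h_{-i}$, it is therefore a mixture of $\mathcal N(\ell,\mu^2)$ and $\mathcal N(\ell+\mu^2,\mu^2)$ for some $\ell$. So the conditional density $f$ of $T_i$ is bounded on $\mathcal I$.

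If $|\ell|>C\sqrt L$, then $f\le m^{-3}$ on $\mathcal I$, and the $i$th term has conditional expectation at most $m^{-3}$. Otherwise $|(\log f)'|\le C\sqrt L$ on $\mathcal I$. With $w=L^{-1/2}$, the density $f$ then varies by a bounded factor on $[t-2w,t+2w]$. We treat this second case.

The quantities $T_j^k=\nu(N_j=1\mid N_i=k)$, for $k=0,1$, depend only on $h_{-i}$. When $T_i=u$, we have $\Gamma_i(t)=u(1-u)g(u)$, where
$$
g(u)=\sum_j(T_j^1-T_j^0)\,\mathbb 1\{T_j^0+u(T_j^1-T_j^0)\le t\}.
$$
Each summand is nonincreasing in $u$, whatever the sign of $T_j^1-T_j^0$. Let $g^*$ be the maximum of $|g|$ on $[t-w,t+w]$. By monotonicity, $|g|\ge g^*$ throughout $[t-2w,t-w]$ or throughout $[t+w,t+2w]$. Hence
$$
\mathbb E[\Gamma_i(t)^2\mid h_{-i}]\ge c\,w f(t)(g^*)^2 .
$$
Since $s|\Gamma_i(t)|\le sb\le w$, the $i$th term vanishes unless $|T_i-t|\le w$. Its conditional expectation is thus at most
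$$
Cf(t)(sg^*)^2\le Cs^2\sqrt L\;\mathbb E[\Gamma_i(t)^2\mid h_{-i}].
$$
Finally, the posterior covariance matrix has operator norm at most $b$, so $\sum_i\Gamma_i(t)^2\le b\,\sigma^2(S_t)$. ∎

*Proof of Proposition 3.* We may assume $b\le c_1m/L$, since the regret never exceeds $m$.

Take an equally spaced grid of $m+1$ points from $t_0$ to $t_1$. Let $s$ range over the powers of two in $[1/m,\,1/(b\sqrt L)]$. By (3) and Lemma 5, with probability $1-O(m^{-2})$ the following hold:

- the event (6) occurs;
- at most $CbL$ of the $T_i$ lie between any two consecutive grid points;
- for all grid values $t$ and all $s$,
$$
\sum_i\big(s|\Gamma_i(t)|-|T_i-t|\big)_+\le Cs^2b\sqrt L\,\{\sigma^2(S_t)+b^2L\}+CbL.\tag{16}
$$

Let $\lambda$ be a minimizer for the ranked problem, and let $S$ maximize $G-\lambda q$ over all sets. By Lemma 1, it suffices to find, on this event, a ranked set whose value is within $CbL^{3/2}$ of that of $S$. The complementary event contributes $O(1/m)$.

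If $q(S)\ge1-m^{-2}$, the set $[m]$ will do. Otherwise Lemma 2 gives $q(S)\le1/4$. Define $z\in[0,2\sqrt L]$ by $\bar\Phi(z)=q(S)+2m^{-2}$. Choose $y=CbL$ so that the error term in (5) is at most $m^{-2}$. Then (5) gives
$$
M(S)+z\sigma(S)\le y .
$$

The function $F(t)=M(S_t)+z\sigma(S_t)$ is below $-y$ at $t_0$ and positive at $t_1$. It changes by at most $CbL^{3/2}$ between consecutive grid points. So some grid point $t$ satisfies
$$
-y-CbL^{3/2}\le F(t)\le-y .
$$
For this $t$, (5) gives $q(S_t)\le q(S)+3m^{-2}$, and (7) gives
$$
G(S)-G(S_t)\le CbL^{3/2}+\kappa\Big[z\{\sigma(S_t)-\sigma(S)\}-\sum_{i\in S\triangle S_t}|T_i-t|\Big].\tag{17}
$$

If $\sigma(S_t)<4bL$, the bracket is at most $8bL^{3/2}$. Otherwise, choose $s$ between $2\sqrt L/\sigma(S_t)$ and $4\sqrt L/\sigma(S_t)$. By Cauchy–Schwarz,
$$
\sigma(S)\ge\frac{\operatorname{Cov}_\nu(V(S),V(S_t))}{\sigma(S_t)}\ge\sigma(S_t)-\sum_{i\in S\triangle S_t}\frac{|\Gamma_i(t)|}{\sigma(S_t)} .
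$$
So the bracket is at most the left side of (16), which is at most $CbL^{3/2}$ for this $s$. Since $\lambda\le m/\alpha$, the increase in $q$ costs only $O(1/m)$. ∎

*Proof of the upper bound in Proposition 4.* Repeat the preceding proof with $b=2$. The posterior covariances are nonnegative, so by (3) we may add the event
$$
\sigma^2(S_t)\ge\sum_{i\in S_{t_0}}T_i(1-T_i)\ge cm\qquad(t_0\le t\le t_1).
$$
Between consecutive grid points, both $M(S_t)$ and $\sigma^2(S_t)$ change by $O(L)$. Hence $F$ changes by $O(L)$, and the first term in (17) becomes $CL$.

The chosen $s$ now satisfies $s^2\le CL/m$. Since $|\Gamma_i(t)|\le1$ and $T_i$ has a bounded density on $\mathcal I$, the left side of (16) has expectation at most $Cms^2$. By (3), it is at most $Cms^2+CL$ for all grid values of $t$ and $s$, with probability $1-O(m^{-2})$. The bracket in (17) is therefore at most $CL$. ∎
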